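# Making Tantrix™ Subpuzzles Parsimonious by Inserting Tiles Is NEXP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Baumeister and Rothe [BR09a] made Holzer and Holzer's reduction to the Tantrix™ rotation puzzle problem parsimonious by inserting a few tiles into its subpuzzles and replacing a few others. We prove that this method cannot be turned into an efficient general procedure. Given a subpuzzle with any number of inputs, and bounds in binary on the numbers of insertions and replacements, it is NEXP-complete to decide whether the subpuzzle can be made parsimonious while keeping its height, ports, and behavior. With unlimited insertions the problem remains NEXP-hard, even if $N^{1-\varepsilon}$ of the $N$ given tiles may be replaced. With insertions only, it cannot be solved in nondeterministic time $2^{o(N)}$.

If only insertions are allowed, $\Omega(N^2)$ of them can be necessary, and $2^{\Omega(N)}$ can be necessary if E requires nondeterministic circuits of exponential size. Even a parsimonious subpuzzle designed from scratch can need $\Omega(N^2/\log^2N)$ tiles.

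## 1 Introduction

In a Tantrix™ rotation puzzle, hexagonal tiles carrying colored lines lie at fixed positions, and the player must rotate them until the colors agree wherever two tiles meet. Holzer and Holzer [HH04] showed that deciding solvability is NP-complete. They simulate the wires and gates of a boolean circuit by small subpuzzles.

Most of these subpuzzles have several solutions for the same input, so the reduction does not preserve the number of solutions. Baumeister and Rothe [BR09a] removed this ambiguity. Their method is to put a new tile next to an ambiguous one so that only one orientation survives. They insert at most three tiles per subpuzzle, and only in the AND subpuzzle do they also replace tiles, namely three. They obtain a parsimonious reduction from satisfiability and conclude that the unique version of the puzzle is DP-complete under randomized reductions. They later extended these results to three and to two colors [BR09b].

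In [BR09a], then, parsimony is added after the fact and at almost no cost. We ask how far this extends. Can one recognize the subpuzzles for which the method succeeds? When it succeeds, do few tiles suffice?

Our main result is that the recognition problem is NEXP-hard, and NEXP-complete when a bound on the number of new tiles is given in binary. Unlike the rotation puzzle problem itself, it is therefore intractable without any unproven assumption. Hardness holds already for subpuzzles that only copy some of their inputs and have at most three solutions per input. If more solutions are allowed, it persists when $N^{1-\varepsilon}$ of the $N$ tiles may be replaced. For the second question, we prove a quadratic lower bound on the number of insertions, and an exponential one under a standard hardness assumption. In all our examples, the number of inputs grows with $N$.

Two lines of earlier work are related. Demaine et al. [DMS+16] study how many clues must be added to make a puzzle uniquely solvable, and they prove this $\Sigma_2^p$-complete for several puzzles. A clue reveals part of one solution, whereas inserted tiles may form a large device that must work for all inputs. Gitina et al. [GRS+13] show that it is NEXP-complete to decide whether several black boxes in a circuit can be filled in to meet a specification. As in the games of Peterson and Reif [PR79], hardness comes from components that see only part of the input, and we use this idea as well. In those problems, however, the instance prescribes what each component sees. A tile may be inserted into any gap of a subpuzzle, where it can inspect and constrain internal signals. Our main construction makes such tiles useless, and it needs no analysis of the shapes of the gaps.

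Section 2 gives the definitions and the known subpuzzles that we use. Section 3 proves the main result, and Section 4 gives the bounds on the number of tiles.

## 2 Preliminaries

### 2.1 Notions from Complexity Theory

Let $\mathrm E=\mathrm{DTIME}(2^{O(n)})$, $\mathrm{NE}=\mathrm{NTIME}(2^{O(n)})$, and $\mathrm{NEXP}=\mathrm{NTIME}(2^{n^{O(1)}})$. Hardness refers to polynomial-time many-one reductions. By padding, every NEXP language reduces to an NE language. The class $\Sigma_3^p$ is the third level of the polynomial hierarchy. A *nondeterministic circuit* has auxiliary inputs and accepts a word if some setting of them makes it output 1.

We use two classical results. First, $\mathrm{NTIME}(2^{2n})\not\subseteq\mathrm{NTIME}(2^n)$ [SFM78]. Second, every boolean relation is the projection of the solution set of finitely many equations $\alpha+\beta+\gamma=1$ in 0/1 variables, where a variable may be repeated within an equation [Sch78].

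### 2.2 Subpuzzles and Their Repairs

We use the 56 tiles and the coordinates of [HH04, BR09a]. Each edge of a tile has one of four colors. Cells are pairs $(u,w)\in\mathbb Z^2$, and two cells are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,1)$. The direction $(1,1)$ points upward. Cell $(u,w)$ lies in *column* $u-w$ and *row* $\lfloor(u+w)/2\rfloor$. A *solution* of a finite set of placed tiles is a choice of orientations under which the colors match on all joint edges.

**Definition 2.1.** A *subpuzzle* $A$ of *height* $h$ is a finite set of tiles placed in rows $0,\dots,h-1$, with some edges designated as *ports*. The *inputs* are lower edges of tiles in row $0$, and the *outputs* are upper edges of tiles in row $h-1$. Ports lie in even columns and are ordered from left to right. We write $|A|$ for the number of tiles.

Blue represents 1 and red represents 0. For a blue/red coloring $x$ of the inputs and any coloring $y$ of the outputs, let $\#A(x,y)$ be the number of solutions showing these colors. The *behavior* of $A$ is $\{(x,y)\mid\#A(x,y)>0\}$. We call $A$ *parsimonious* if $\#A(x,y)\le1$ for all $x,y$.

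**Definition 2.2.** A *$(k,r)$-repair* of $A$ is a parsimonious subpuzzle with the same height, ports, and behavior as $A$ that results from inserting at most $k$ tiles at empty cells and replacing or removing at most $r$ tiles. The value $k=\infty$ allows any finite number of insertions.

The modified subpuzzles of [BR09a] are $(3,3)$-repairs of those of [HH04]. Height and ports are kept so that the new subpuzzle fits between the same layers of the circuit.

**Name:** Tantrix™ Subpuzzle Repair (Repair-TRP).
**Given:** A subpuzzle $A$, written out as a rectangular array, and integers $k,r\ge0$ in binary.
**Question:** Does $A$ have a $(k,r)$-repair?

We call a subpuzzle *wire-like* if it is connected, every blue/red input has a solution, and in every such solution the $i$th output repeats the $i$th input. Any further inputs are ignored. A repair of a wire-like subpuzzle has exactly one solution for every input.

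All our constructions use the following subpuzzles.

**Fact 2.3 ([BR09a, Section 3], building on [HH04]).** *There are connected parsimonious subpuzzles with the following behaviors.*

- *WIRE has height two and passes a bit straight up. MOVE passes a bit up and two columns to the left or right.*
- *COPY duplicates a bit, and CROSS exchanges two bits.*
- *NOT and AND compute these functions.*
- *BOOL has no input and outputs either bit. TEST has no output and accepts only 1.*

*Those with both inputs and outputs have even height. When the subpuzzles are stacked, outputs to inputs, with sufficient horizontal spacing, they interact only through their ports.*

## 3 The Tantrix™ Subpuzzle Repair Problem Is NEXP-Complete

The following theorem is proved in Sections 3.1 to 3.4.

**Theorem 3.1.**

1. *Repair-TRP is NEXP-complete.*
2. *Let $0<\varepsilon<1$ and $K\in\mathrm{NEXP}$. From a word $w$ one can compute in polynomial time a wire-like subpuzzle $A$ and a binary integer $k$ such that $A$ has a $(k,0)$-repair if $w\in K$, and has no $(\infty,|A|^{1-\varepsilon})$-repair if $w\notin K$.*
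3. *For wire-like subpuzzles $A$ with at most three solutions per input, the existence of an $(\infty,0)$-repair is NEXP-hard. Moreover, there is a $\delta>0$ such that no nondeterministic Turing machine recognizes this property in time $O(2^{\delta|A|})$.*

The idea is to build a subpuzzle that has three solutions on input $x$ and displays the words $f_1(x)$, $f_2(x)$, and $f_3(x)$ in them. Tiles that see only the displayed word must let exactly one of the three solutions survive. They therefore have to solve an exponentially large system of equations, one for each $x$. We then ensure that tiles which see more than the displayed word cannot eliminate any of these solutions.

### 3.1 Grid Subpuzzles

Fix an alphabet $\Gamma=\{0,1\}^b$, and call $0^b$ the *blank*. A *network* is a finite set of *nodes* $v\in\mathbb Z\times\mathbb N$, each with a relation $R_v\subseteq\Gamma^4$ on its left, right, lower, and upper side. Some nodes $(i,0)$ are declared *input nodes*. A node is *open* if it is an input node or has a node directly below it.

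An *assignment* chooses a tuple from each $R_v$ so that adjacent nodes agree on their common side and the lower side of every node that is not open is blank. When we describe a relation, sides that are not mentioned are required to be blank.

**Lemma 3.2.** *For fixed $b$, the cells in rows $0,1,2,\dots$ can be divided into a grid of congruent rectangular blocks, indexed by $\mathbb Z\times\mathbb N$, so that every network is realized by one* piece *for each node and one* bridge *for each pair of horizontally adjacent nodes, as follows.*

1. *The piece of $v$ is connected, lies in block $v$, and avoids the first and last column of that block. Up to translation, it depends only on $R_v$ and on whether $v$ is open. Pieces of vertically adjacent nodes touch.*
2. *Every bridge is a translate of one connected set of tiles. It lies in the blocks of its two nodes and touches both pieces.*
3. *The upper letter of a node appears on $b$ edges at the top of its block. The lower letter of an open node appears on $b$ edges at the bottom.*
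4. *For each choice of input letters, solutions correspond bijectively to assignments. The orientations in a piece are determined by the tuple of its node, and those in a bridge by the shared letter.*

**Proof.** Any relation between input bits and output bits is the behavior of a connected parsimonious subpuzzle. Indeed, generate each output bit by BOOL and duplicate it by COPY. Feed the inputs and one copy of each output bit into a circuit that reads all these bits and decides the relation, and finish with TEST. By Fact 2.3, the inputs and the generated bits determine all orientations.

Using MOVE and WIRE, we can put the ports in any even columns, provided that consecutive inputs, and likewise consecutive outputs, are at least $d$ apart. We can also keep all tiles within $d$ columns of the span of the ports. Here $d$ depends only on the relation. Every sufficiently large even height is possible, with the two lowest and the two highest rows containing only WIREs at the ports. Only finitely many relations are needed below, so we use one $d$, larger than the width of a WIRE, for all of them.

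In each block, mark $3b$ even columns at distance at least $4d$ from each other and from the sides. Group them into a left, a middle, and a right bundle. Give the blocks even width and height $2a$, for a sufficiently large even $a$.

The lower half of the piece of $v$ is a subpuzzle of height $a$ for $R_v$. If $v$ is open, it reads the lower letter in the middle bundle; otherwise it takes this letter to be blank. It outputs the left, upper, and right letters in the three bundles. WIREs extend the middle bundle to the top of the block.

A bridge is a subpuzzle of height $a$ without outputs that tests two letters for equality. It stands on the right bundle of one piece and the left bundle of the next. By the choice of distances, pieces and bridges touch only at ports. All four claims follow. ∎

A *block column* is the union of the blocks $(i,j)$ for a fixed $i$. By the first claim, any tile touching a piece lies in the block column of that piece.

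### 3.2 Systems of Equations

Fix a finite alphabet $\Delta$ and a finite set $Q$ of states with a distinguished state $q^\circ$. A *chain* of length $L$ is a sequence of relations $C_1,\dots,C_L\subseteq Q\times\Delta\times\Delta\times Q$ with the following property. For every $x\in\Delta^L$ there is exactly one choice of $z\in\Delta^L$ and $q_0,\dots,q_L\in Q$ such that
$$q_0=q_L=q^\circ\qquad\text{and}\qquad(q_{i-1},x_i,z_i,q_i)\in C_i\quad(1\le i\le L).$$
The chain *computes* the map $x\mapsto z$.

A *system* consists of three chains of length $L$, computing maps $f_1,f_2,f_3$. A *selector* for it is a function $\rho:\Delta^L\to\mathbb N$ such that
$$\rho(f_1(x))+\rho(f_2(x))+\rho(f_3(x))=1\qquad\text{for all }x\in\Delta^L.$$

Our Turing machines have one tape with cells $0,1,2,\dots$. They start on cell $0$ and move the head in every step.

**Lemma 3.3.** *Let $M$ be a nondeterministic polynomial-time Turing machine. There are $\Delta$ and $Q$ such that, given $m\ge2$ in binary, one can construct in polynomial time a system of length $n+1$, where $n=O(\log m)$ and $2^n>2m$, with the following properties.*

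1. *It has a selector if and only if $M$ accepts $1^m$.*
2. *Suppose that $M$ is deterministic and accepts $1^m$ with its head on cell $0$. For $m\le i<2m$ with binary digits $i_0,\dots,i_{n-1}$, let*
$$\langle i\rangle=\bigl(d_1,(i_0,1),\dots,(i_{n-1},1)\bigr),$$
*where $d_1$ is a fixed letter. For every selector, $\rho(\langle i\rangle)$ is 1 if cell $i$ finally contains the symbol 1, and is 0 otherwise.*

**Proof.** Choose $n=O(\log m)$ so that $T=2^n$ exceeds $2m+1$ plus the time bound of $M$ on $1^m$.

We use the standard encoding of computations by unrotatable square dominoes; see [vEB97]. It provides a finite set $D$ of dominoes, depending only on $M$, with the following property. If a row has neutral left and right ends and its lower edge spells a configuration, then its upper edge spells a successor configuration, and each step of $M$ corresponds to exactly one such row. Accepting configurations are repeated. A symbol that the head neither leaves nor enters is copied by a domino of its own. Let $d_1$ be this domino for the symbol 1.

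Consider tilings of the $T\times T$ square with neutral left and right borders, the initial configuration at the bottom, and no nonaccepting state at the top. They correspond to the accepting computations on $1^m$. The border conditions at a position $p=(i,j)$ depend only on its *type*, by which we mean the truth values of
$$i=0,\qquad i<m,\qquad i=T-1,\qquad j=0,\qquad j=T-1.$$

Introduce a 0/1 variable $X(d,p)$ for each domino $d$ and position $p$. These variables describe a tiling if and only if the following holds at every $p$:

- Exactly one $X(d,p)$ equals 1, and this $d$ satisfies the border conditions.
- Unless $i=T-1$, we have $X(d',p+(1,0))=0$ for all $d'$ that do not fit to the right of $d$.
- Unless $j=T-1$, we have $X(d',p+(0,1))=0$ for all $d'$ that do not fit above $d$.

This is a boolean relation of constant size that depends only on the type of $p$. By [Sch78], it can be expressed by equations $\alpha+\beta+\gamma=1$ with auxiliary variables $X(a,p)$, where $a$ ranges over a fixed finite set of new symbols. By repeating equations, we give all types the same number of them.

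An equation is now named by its number, followed by the $n$ pairs of binary digits of $p$, least significant first. The variable $X(a,p)$ is named by $a$, followed by the same pairs. Let $\Delta$ contain all these letters. In the name of an equation, a letter that is meaningless at its position is read as a fixed meaningful one. Let $f_s$ map the name of an equation to the name of its $s$th variable.

A chain computes $f_s$ as follows. At the first position it guesses the type of $p$. Together with the equation number, this determines $a$ and $e\in\{(0,0),(1,0),(0,1)\}$ such that the $s$th variable is $X(a,p+e)$. The chain writes $a$. It then writes the digits of $p+e$ modulo $T$, keeping the carry in its state. At the same time it evaluates the five comparisons, the digits of $m$ being built into the relations $C_i$. The last relation permits a transition, to $q^\circ$, exactly if the guess was correct. Thus there is exactly one run, and $Q$ does not depend on $m$.

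A selector takes values in $\{0,1\}$ on all variables that occur in an equation. Hence a selector exists exactly if a tiling does, and the values of any selector on the variables $X(d,p)$ describe a tiling. This proves the first claim. In the second claim the tiling is unique, its last row repeats the final configuration, and $\langle i\rangle$ is the name of $X(d_1,(i,T-1))$. ∎

### 3.3 The Subpuzzle CHOICE

Let $\mathcal S$ be a system of length $L$ whose $s$th chain has the relations $C_i^s$. Take two new symbols $*$ and $\bot$, and define
$$P(*)=\{1,2,3\},\qquad P(t)=\{t,\bot\}\quad\text{for }t\in\{1,2,3\}.$$
Choose $b$, depending only on $\Delta$ and $Q$, so that $\Gamma$ encodes all symbols used below. Again, a meaningless input letter is read as a fixed meaningful one.

The subpuzzle CHOICE realizes the network with nodes $(i,j)$, where $-1\le i\le L+2$ and $j\in\{0,1\}$, shown in Figure 1. All nodes $(i,0)$ are input nodes.

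| $i$ | $-1$ | $0$ | $1$ | $\cdots$ | $L$ | $L+1$ | $L+2$ |
|---|---|---|---|---|---|---|---|
| displayed letter | blank | $t$ | $z_1$ | $\cdots$ | $z_L$ | $t'$ | blank |
| node $(i,1)$ | roof | roof | roof | $\cdots$ | roof | roof | roof |
| node $(i,0)$ | post | guard | worker | $\cdots$ | worker | guard | post |
| input letter | ignored | $t$ | $x_1$ | $\cdots$ | $x_L$ | $t'$ | ignored |

*Figure 1: Scheme of the subpuzzle CHOICE*

The relations are the following.

- A *post* accepts every input letter.
- A *guard* reads a symbol $t\in\{*,1,2,3\}$ and passes it up. On the side facing the workers it shows $(s,q^\circ)$ for any $s\in P(t)$.
- *Worker* $i$ reads $x_i$. It may show $(s,q)$ on the left, $(s,q')$ on the right, and $z_i$ on top whenever $s\in\{1,2,3\}$ and $(q,x_i,z_i,q')\in C_i^s$. It may also show $(\bot,q^\circ)$ on the left and on the right, and $\bot$ on top.
- A *roof* node copies its lower letter to its upper side.

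Put $f_\bot(x)=\bot^L$. On input $(t,x,t')$, CHOICE has exactly one solution $\sigma(t,x,t';s)$ for each $s\in P(t)\cap P(t')$, and no others. This solution displays $(t,f_s(x),t')$. The cases are as follows, where $u,u'\in\{1,2,3\}$ are distinct.

| $(t,t')$ | $(*,*)$ | $(u,*)$ or $(*,u)$ | $(u,u)$ | $(u,u')$ |
|---|---|---|---|---|
| values of $s$ | $1,2,3$ | $u$ | $u,\bot$ | $\bot$ |

So every input has between one and three solutions. Either guard can force the value of $s$ without any visible effect near the other guard. The next lemma exploits this.

**Lemma 3.4.** *Let $B$ be any finite set of tiles in rows $0,1,2,\dots$ on cells not used by CHOICE, possibly with prescribed colors on some of their edges. Suppose that CHOICE together with $B$ has exactly one solution for each input of CHOICE.*

*Then there is a subset $B_0\subseteq B$, and for each of its tiles and each $z\in\Delta^L$ a set of permitted orientations, such that:*

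1. *For a tile in block column $i\in\{1,\dots,L\}$, this set depends only on $z_i$. For every other tile it does not depend on $z$.*
2. *If $\rho(z)$ is the number of solutions of $B_0$ that use only permitted orientations, then $\rho$ is a selector for $\mathcal S$.*

**Proof.** Fix the inputs of both posts to be blank.

*Dividing $B$ into three parts.* Join the centers of adjacent cells by straight segments. This gives a plane graph. By Lemma 3.2 it contains a simple path, the *arch*, that starts at an input tile of the left post, passes through that post, then through the pieces and bridges of the roof from left to right, and finally through the right post to one of its input tiles.

A second simple path, the *wall*, starts at an input tile of worker 1. It runs within the pieces of $(1,0)$ and $(1,1)$ until it first meets the arch. Extend the three ends in row 0 vertically down to a line below all cells of row 0, and join them along this line.

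The resulting figure has three faces: the outer face, a left chamber, and a right chamber. Let $B_0$, $B_1$, and $B_2$ be the sets of tiles of $B$ in these faces. By planarity, no tile in one of these sets touches a tile in another. We make three observations.

(a) The boundary of the left chamber lies in block columns at most 1, and hence so does the chamber. Thus $B_1$ does not touch the pieces of $(L+1,0)$ and $(L+1,1)$.

(b) The right chamber lies in block columns at least 1. Thus $B_2$ does not touch the pieces of $(0,0)$ and $(0,1)$.

(c) All cells of the blocks $(0,0),\dots,(L+1,0)$ lie strictly inside the closed curve bounding the outer face, since a downward ray from such a cell crosses this curve exactly once. Thus $B_0$ touches none of them. The only parts of CHOICE that it can touch are the posts, the roof pieces, and bridges that always carry the blank.

For a solution $\sigma$ of CHOICE, let $n_j(\sigma)$ be the number of solutions of $B_j$ that agree with $\sigma$ and with the prescribed colors. Then $\sigma$ has exactly $n_0(\sigma)\,n_1(\sigma)\,n_2(\sigma)$ extensions to $B$.

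*The tiles in the chambers have no effect.* Fix $x\in\Delta^L$ and $s\in\{1,2,3\}$, and write $\sigma_s=\sigma(*,x,*;s)$.

On input $(*,x,s)$, the only solution of CHOICE is $\sigma'=\sigma(*,x,s;s)$. It must have exactly one extension, so $n_1(\sigma')=1$. The solutions $\sigma'$ and $\sigma_s$ differ only in the pieces of $(L+1,0)$ and $(L+1,1)$. By (a), $n_1(\sigma_s)=1$.

In the same way, input $(s,x,*)$ and (b) give $n_2(\sigma_s)=1$. The hypothesis for input $(*,x,*)$ therefore reads
$$n_0(\sigma_1)+n_0(\sigma_2)+n_0(\sigma_3)=1.\tag{1}$$

*The outer tiles define a selector.* Given $z\in\Delta^L$, orient the roof pieces so that they display $(*,z,*)$, and orient the posts and bridges mentioned in (c) as for blank letters. Permit an orientation of a tile of $B_0$ if it agrees with these parts and with the prescribed colors. Since a tile touches only pieces in its own block column, the first claim holds. By (c) we have $\rho(f_s(x))=n_0(\sigma_s)$, so (1) gives the second claim. ∎

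### 3.4 Proof of Theorem 3.1

For $g\ge1$, let $W=g(L+4)$. Place $g$ copies of the CHOICE network side by side in block columns $0,\dots,W-1$. Add a *mast* of nodes $(-1,0),\dots,(-1,W+1)$, each of which copies its lower letter to its upper side. The lowest node of the mast is an input node.

Let $A(\mathcal S,g)$ be the subpuzzle that realizes this network. Its height is $W+2$ blocks, and its only outputs are the $b$ edges at the top of the mast. It is wire-like and has $O(gL)$ tiles. For $g=1$, it has at most three solutions per input.

**Lemma 3.5.** *There is a constant $c$, depending only on $\Delta$ and $Q$, such that:*

1. *If $\mathcal S$ has a selector, then $A(\mathcal S,g)$ has a $(g^22^{cL},0)$-repair.*
2. *If $A(\mathcal S,g)$ has an $(\infty,g-1)$-repair, then $\mathcal S$ has a selector.*

**Proof.** For the first part, let $\rho$ be a selector. Call a word displayed by a copy of CHOICE *forbidden* if it is $(*,z,*)$ with $\rho(z)\ne1$, or $(u,\bot^L,u)$ with $u\in\{1,2,3\}$. By the table of cases in Section 3.3, each copy has, on each input, exactly one solution whose displayed word is not forbidden. We add nodes that reject exactly the forbidden words.

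First add the nodes $(i,2+j)$ for $0\le j\le i<W$. If $j=i$, the node copies its lower letter to its right side. If $j<i$, it copies its lower letter to its upper side and its left letter to its right side. The $W$ displayed letters now appear on the right sides of the nodes $(W-1,2),\dots,(W-1,W+1)$.

Next, for each copy and each forbidden word, append on the right a column of $W$ nodes with second coordinates $2,\dots,W+1$. These nodes pass the letters on to the right. They also pass up a flag saying whether the letters of that copy seen so far agree with the forbidden word. The top node disallows complete agreement.

All new letters are determined by the displayed ones. So an old assignment has one extension if it displays no forbidden word, and none otherwise. No old node changes its relation or becomes open. By Lemma 3.2, we have therefore only inserted tiles, and we have stayed within the given height. The number of new tiles is
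$$O\bigl(W(W+g|\Gamma|^{L+2})\bigr),$$
which is at most $g^22^{cL}$ for a suitable $c$.

For the second part, note that an $(\infty,g-1)$-repair leaves all tiles of some copy of CHOICE in place. Let $B$ consist of all other tiles of the repair, and prescribe red on all inputs outside this copy. The repair has exactly one solution per input, so Lemma 3.4 yields a selector. ∎

We now prove the theorem. Let $K\in\mathrm{NE}$. For a nonempty word $w$, let $m(w)$ be the integer with binary representation $1w$. Some nondeterministic polynomial-time machine accepts $\{1^{m(w)}\mid w\in K\}$. Lemma 3.3 thus gives, in polynomial time, a system $\mathcal S_w$ of length $L=O(|w|)$ that has a selector if and only if $w\in K$.

*Part 2.* By padding, it suffices to treat $K\in\mathrm{NE}$. Choose an integer constant $c'\ge2$ with $|A(\mathcal S_w,g)|\le c'gL$, and put $g=(c'L)^{\lceil1/\varepsilon\rceil}$. Then
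$$g>(c'gL)^{1-\varepsilon}.$$
The subpuzzle $A=A(\mathcal S_w,g)$ and the binary integer $k=g^22^{cL}$ are computable in polynomial time. Lemma 3.5 gives the claim.

*Part 3.* By Lemma 3.5, $A(\mathcal S_w,1)$ has an $(\infty,0)$-repair if and only if $w\in K$. This proves NEXP-hardness. Now choose $K\in\mathrm{NTIME}(2^{2n})\setminus\mathrm{NTIME}(2^n)$, and a constant $c''$ with $|A(\mathcal S_w,1)|\le c''|w|$. A machine as in the statement with $\delta=1/(2c'')$ would put $K$ in $\mathrm{NTIME}(2^n)$, a contradiction.

*Part 1.* Hardness follows from Part 2. For membership, first note that a subpuzzle with empty behavior is its own repair. Otherwise, suppose that a repair has an empty column to the left or right of the array of $A$. The tiles beyond this column multiply all solution counts by the same integer. This integer must be 1, so those tiles can be omitted. Hence we may assume that all inserted tiles lie within $k$ columns of the array.

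Guess the insertions, replacements, and removals in this region, obtaining a subpuzzle $A'$. For every $x$ and $y$, compute $\#A(x,y)$ and $\#A'(x,y)$ by dynamic programming from left to right. A state is the orientation of one column, so there are at most $6^h$ states, where $h$ is the height. Accept if $\#A'(x,y)=\min\{1,\#A(x,y)\}$ for all $x,y$. The numbers of columns, states, and pairs $(x,y)$ are all at most exponential in the input length. ∎

## 4 Parsimony Can Require Many Tiles

Our first theorem here concerns repairs by insertion. The assumption in its third part is the one commonly used to derandomize Arthur–Merlin games; see [SU05].

**Theorem 4.1.**

1. *There are wire-like subpuzzles with $O(\ell)$ tiles, for all even $\ell$, that can be repaired by insertions alone, but only by $\Omega(\ell^2)$ of them.*
2. *Unless $\mathrm{NEXP}=\Sigma_3^p$, there is no polynomial $\pi$ such that every wire-like subpuzzle $A$ with an $(\infty,0)$-repair has a $(\pi(|A|),0)$-repair.*
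3. *Suppose that some language in $\mathrm E$ requires nondeterministic circuits of size $2^{\Omega(\ell)}$ on inputs of length $\ell$. Then there are wire-like subpuzzles with $O(\ell)$ tiles for which the least $k$ admitting a $(k,0)$-repair is $2^{\Theta(\ell)}$.*

The second theorem allows the given subpuzzle to be discarded altogether. It also limits the savings that can be gained from better subpuzzles, such as the CROSS of [BR09a]. We say that a subpuzzle without outputs *accepts* the inputs for which it has a solution.

**Theorem 4.2.**

1. *For every circuit with $n$ input, AND, and NOT gates in total, some parsimonious subpuzzle with $O(n^2)$ tiles accepts exactly its satisfying assignments.*
2. *For even $\ell\ge2$, the set of non-palindromes in $\{0,1\}^\ell$ is accepted by a subpuzzle with $O(\ell\log\ell)$ tiles and height $O(\log\ell)$. Every parsimonious subpuzzle accepting exactly this set has at least $\ell^2/16$ tiles and height at least $\ell/8$.*

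Non-palindromes have circuits of linear size, so the first part is optimal. By the second part, parsimony can raise the number of tiles from $N$ to $\Omega(N^2/\log^2N)$ and the height from $h$ to $2^{\Omega(h)}$. By the first part, a superquadratic increase for subpuzzles without outputs would separate nondeterministic from deterministic circuits of linear size.

For the proofs, a *cut* is the boundary between two consecutive columns. We say that a set of tiles *computes* $F\subseteq\{0,1\}^\ell$ if the following holds. There are $\ell-1$ distinct cuts, dividing the plane into zones $1,\dots,\ell$ from left to right. For each $v\in\{0,1\}^\ell$, every tile in zone $a$ has a set of permitted orientations that depends only on $v_a$. The number of solutions with permitted orientations is 1 if $v\in F$, and 0 otherwise.

The next lemma is an instance of a classical argument. It combines the rank bound of Mehlhorn and Schmidt [MS82] with Hennie's summation over cuts [Hen65].

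**Lemma 4.3.** *A set of tiles that computes the non-palindromes of even length $\ell\ge2$ has at least $\ell^2/16$ tiles, and at least $\ell/8$ of them lie in one column.*

**Proof.** Consider the $a$th cut. Let $\mu=\min\{a,\ell-a\}$, and let $e$ be the number of joint edges of tiles on the cut. For $\alpha,\beta\in\{0,1\}^\mu$, count the solutions for the word $\alpha\,0^{\ell-2\mu}\,\beta^{\mathrm{rev}}$, where $\beta^{\mathrm{rev}}$ is $\beta$ reversed. The matrix of these counts has zeros on the diagonal and ones elsewhere, so its rank is $2^\mu$.

Once the colors of the $e$ edges are fixed, the count is a function of $\alpha$ times a function of $\beta$. Hence the matrix is a sum of $4^e$ matrices of rank at most one, and $e\ge\mu/2$. A tile has at most two edges on the cut, so the column directly to its left contains at least $\mu/4$ tiles. Take $a=\ell/2$ for the second claim. The first follows from $\sum_{a=1}^{\ell-1}\min\{a,\ell-a\}=\ell^2/4$. ∎

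**Lemma 4.4.** *For every $K\in\mathrm E$ there are wire-like subpuzzles $A_\ell$ with $O(\ell)$ tiles such that $A_\ell$ has a $(2^{O(\ell)},0)$-repair, and every $(k,0)$-repair of $A_\ell$ contains a set of at most $k+O(\ell)$ tiles that computes $K\cap\{0,1\}^\ell$.*

**Proof.** Put $m=2^\ell$ and $i(v)=m+\sum_{a=1}^{\ell}v_a2^{a-1}$. Let $M$ be a deterministic machine that, on input $1^m$, writes 1 into cell $i(v)$ if $v\in K$ and 0 otherwise, for all $v\in\{0,1\}^\ell$, and then accepts on cell 0. Since $K\in\mathrm E$, time polynomial in $m$ suffices.

Let $\mathcal S$ be the system given by Lemma 3.3, and let $A_\ell=A(\mathcal S,1)$. Lemma 3.5 provides the required repair.

Given any $(k,0)$-repair, apply Lemma 3.4 to its at most $k+O(\ell)$ tiles outside CHOICE. We obtain a set $B_0$ and a selector $\rho$. By Lemma 3.3, $\rho(\langle i(v)\rangle)$ is 1 for $v\in K$ and 0 otherwise. For $1\le a\le\ell$, letter $a+1$ of $\langle i(v)\rangle$ is $(v_a,1)$, and all other letters are fixed. So $B_0$ computes $K\cap\{0,1\}^\ell$, with the cuts placed between the block columns of workers $2,\dots,\ell+1$. ∎

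**Proof of Theorem 4.1.** For the first part, apply Lemma 4.4 to the language of non-palindromes. Lemma 4.3 gives $k\ge\ell^2/16-O(\ell)$.

For the second part, suppose that $\pi$ exists, and let $K\in\mathrm{NE}$. By Section 3.4, $w\in K$ if and only if polynomially many tiles can be inserted into $A(\mathcal S_w,1)$, within polynomial distance, so that every input has a solution and no input has two distinct solutions. This is a $\Sigma_3^p$ condition. By padding, $\mathrm{NEXP}=\Sigma_3^p$.

For the third part, apply Lemma 4.4 to the hard language $K$. A set of $k+O(\ell)$ tiles that computes $K\cap\{0,1\}^\ell$ yields a nondeterministic circuit of size $O(k+\ell)$ for it. The circuit guesses the orientations and checks each tile and each joint edge with a constant number of gates. Hence $k\ge2^{\Omega(\ell)}$, and Lemma 4.4 gives the matching upper bound. ∎

**Proof of Theorem 4.2.** The proof of Lemma 3.2 also allows an input node to have a single input edge, the other $b-1$ bits of its lower letter being 0. We use such nodes here.

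For the first part, number the gates $1,\dots,n$ in topological order, with the inputs first. Use the nodes $(i,j)$ with $1\le i\le n$ and $0\le j\le n$. For $j\ge1$, all nodes $(i,j)$ carry a common bit on their left and right sides, which stands for the value of gate $j$.

The nodes with first coordinate $i$ check gate $i$. If it is an input gate, they carry the input bit from $(i,0)$ up to $(i,i)$ and compare it there. Otherwise, they pick up the values of the at most two operands, carry them up to $(i,i)$, and check the operation there. The value of the output gate is required to be 1. This network has one assignment for each satisfying input and none for any other input. Its alphabet is fixed, so it is realized by $O(n^2)$ tiles.

For the second part, let $\lambda=\lceil\log_2\ell\rceil+1$, and use the nodes $(i,j)$ with $1\le i\le\ell$ and $0\le j\le\lambda$. The nodes with $j\ge1$ pass a binary counter modulo $2^\lambda$ from left to right, and the counter must be zero at both ends.

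The input nodes simulate a finite automaton that guesses positions $p<q$ with $v_p\ne v_q$. It increments the counter at each position before $p$ and decrements it at each position after $q$. Carries and borrows travel upward. The counter returns to zero exactly if $p-1=\ell-q$. Thus an assignment exists exactly if $v$ is not a palindrome, and Lemma 3.2 gives the stated size and height.

Finally, a parsimonious subpuzzle accepting exactly the non-palindromes computes this set: place a cut directly to the right of each input column but the last. Lemma 4.3 gives both lower bounds. ∎
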